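# Working Set Size and the Slow Training of the Lee–Lin–Wahba Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Without bias terms, the duals of the multi-class support vector machines (SVMs) of Lee, Lin, & Wahba (LLW) and Weston & Watkins (WW) have the same number of variables and only box constraints. Yet Dogan, Glasmachers, & Igel observed that LLW needs far more decomposition iterations. We ask why, and whether better working sets can help.

We consider Gaussian kernels, $d\ge3$ classes, and decomposition algorithms that start at zero and solve subproblems in $q<d$ variables exactly. Let $A=(d-1)(d-q)/q$. On every training set and under every selection rule, reaching the LLW dual value $f$ takes at least $Af/3$ iterations. Hence, at fixed relative dual accuracy and equal regularization parameter $C\ge1$, one- and two-variable solvers always need $\Omega(d)$ times as many iterations for LLW as sequential minimal optimization needs for WW.

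The factor $A$ is sharp. Fix the kernel, $C$, the accuracy, and any distribution with positive Bayes error. For large sample size $\ell$, with high probability, the optimal number of iterations lies between two multiples of $A\ell$. Their coefficients depend only on $C$, the accuracy, and the Bayes error. In this regime, optimizing all $d-1$ variables of one example at a time removes the dependence on $d$, and needs one kernel row per iteration.

## 1 Introduction

The LLW machine [8] has a classification calibrated loss, but it is slow to train. Dogan, Glasmachers, & Igel [2] pointed to an equality constraint in its dual, which forces a solver to change $d$ variables together in order to increase their total. They removed the constraint by dropping the bias terms. Then they trained LLW and WW [18] machines by sequential minimal optimization (SMO, one variable per iteration) and by sequential two-dimensional optimization (S2DO).

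A large difference remained. With S2DO and separately tuned hyperparameters, LLW needed more iterations than WW on all ten benchmarks, by factors between 1.3 and about 4,000 [2, Table 3]. The two duals have the same size. Their Hessian blocks for a single example are inverses of each other, so these even have the same condition number.

This leads to three questions. Is the slowdown a property of the benchmarks or of the machine? Can a better rule for selecting pairs remove it? If not, how large must the working sets be? For Gaussian kernels and fixed relative dual accuracy, we answer all three in terms of

$$A=\frac{(d-1)(d-q)}{q},\qquad 1\le q\le d-1 .$$

This number is of order $d^2$ for SMO and S2DO. It is still of order $d$ at $q=d/2$, and it equals one at $q=d-1$.

Most analyses of decomposition give upper bounds, for example [5, 9] and recently [4]. Kao et al. [6] showed that the iteration count for binary linear SVMs can grow linearly with $C$. We know of no earlier lower bound in $d$ that holds for every training set and selection rule. Working sets consisting of one example are familiar from the Crammer & Singer and WW machines [1, 17]. For LLW, the general guarantee for such methods [14] contains the squared Lipschitz constant of the loss, which is of order $d$. We show that, for the dual objective, this factor is necessary in the worst case but disappears for large samples from any fixed noisy distribution.

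After fixing notation, we prove the lower bound. We then analyze solvers for each working set size and derive the large sample result. Examples mark the limits of the theorems.

## 2 Multi-Class SVMs and Decomposition

We are given examples $(x_n,y_n)$, $n=1,\dots,\ell$, with inputs in a Euclidean space and labels in $\{1,\dots,d\}$, $d\ge3$. Throughout, $k(x,x')=\exp(-\gamma\|x-x'\|^2)$, with feature map $\phi$ into the Hilbert space $\mathcal H$. The scores are $h_c(x)=\langle w_c,\phi(x)\rangle$, and $\|w\|^2=\sum_c\|w_c\|^2$. Both machines minimize $\frac12\|w\|^2$ plus $C$ times the total training loss. Their duals have the form

$$\max\ f(\alpha)=\mu\,\mathbf 1^T\alpha-\tfrac12\alpha^TQ\alpha\qquad\text{s.t.}\quad 0\le\alpha_{n,c}\le C\quad(c\ne y_n). \tag{1}$$

We put $\alpha_{n,y_n}=0$. The maximum $f^*>0$ equals the primal minimum. The diagonal entries of $Q$ have a common value $Q_0$, and $\|\alpha\|_Q^2=\alpha^TQ\alpha$.

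**Weston & Watkins (WW) SVM.** With target margin one, the loss is $\sum_{c\ne y}[1-h_y+h_c]_+$. Here $\mu=1$, $Q_0=2$, and
$$Q_{(n,c),(m,e)}=\langle \mathbf e_{y_n}-\mathbf e_c,\ \mathbf e_{y_m}-\mathbf e_e\rangle\,k(x_n,x_m).$$

**Lee, Lin, & Wahba (LLW) SVM.** Here $\mu=1/(d-1)$. The loss is $\sum_{c\ne y}[h_c+\mu]_+$, subject to $\sum_cw_c=0$. We have $Q_{(n,c),(m,e)}=(\delta_{c,e}-1/d)\,k(x_n,x_m)$ and $Q_0=1-1/d$. With $v_c=\sum_n\alpha_{n,c}\phi(x_n)$, the weight vectors are $w_c(\alpha)=\frac1d\sum_ev_e-v_c$, and

$$\|\alpha\|_Q^2=\|w(\alpha)\|^2=\sum_c\|v_c\|^2-\frac1d\Big\|\sum_cv_c\Big\|^2. \tag{2}$$

**Decomposition.** A decomposition algorithm starts at $\alpha=0$. Each iteration selects a working set and maximizes $f$ exactly over its variables. A point has *accuracy* $\varepsilon\in(0,1)$ if $f(\alpha)\ge(1-\varepsilon)f^*$. We count iterations in two ways:

- $T_q(\varepsilon)$ is the smallest number of iterations in which any sequence of working sets of size at most $q$ reaches accuracy $\varepsilon$. It bounds every selection rule from below, however expensive the rule is.
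- $S(\varepsilon)$ is the number needed by the SMO algorithm of [2]. Among the variables violating the optimality conditions, SMO selects one with the largest absolute partial derivative.

If $\alpha'$ maximizes $f$ over a convex set containing $\alpha$, then $\nabla f(\alpha')^T(\alpha'-\alpha)\ge0$. Therefore

$$f(\alpha')-f(\alpha)\ge\tfrac12\|\alpha'-\alpha\|_Q^2. \tag{3}$$

## 3 What Remains after Dropping the Bias

With bias terms, a step in fewer than $d$ LLW variables cannot increase $\mathbf 1^T\alpha$. Without them it can, but only slowly.

**Theorem 1.** *Consider the LLW dual for any training set, $\gamma$, and $C$. If a decomposition algorithm with working sets of size at most $q<d$ reaches $\alpha$ in $T$ iterations, then*

$$T\ \ge\ \frac{d-1}{2d}\,A\,f(\alpha)\ \ge\ \frac{A\,f(\alpha)}3 .$$

*Proof.* Let $\Delta_1,\dots,\Delta_T$ be the steps. Suppose that each satisfies $(\mathbf 1^T\Delta_t)^2\le\theta\|\Delta_t\|_Q^2$. By (3), $\sum_t\|\Delta_t\|_Q^2\le2f(\alpha)$. The Cauchy–Schwarz inequality gives
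$$f(\alpha)\le\mu\sum_t\mathbf 1^T\Delta_t\le\mu\sqrt{2\theta T f(\alpha)},$$
and thus

$$T\ge\frac{f(\alpha)}{2\theta\mu^2}. \tag{4}$$

This holds for any problem of the form (1).

To bound $\theta$ we use an inequality due to Vybíral [16]: for any points $z_1,\dots,z_s$ and real coefficients $a_i$,

$$\Big\|\sum_{i=1}^sa_i\phi(z_i)\Big\|^2\ge\frac1s\Big(\sum_{i=1}^sa_i\Big)^2. \tag{5}$$

We include its short proof. Since $\sqrt k$ is again a Gaussian kernel, there are unit vectors $u_i\in\mathbb R^s$ with $k(z_i,z_j)=\langle u_i,u_j\rangle^2$. The left side of (5) is the squared Frobenius norm of the $s\times s$ matrix $\sum_ia_iu_iu_i^T$. This is at least $1/s$ times its squared trace.

Now let a step $\Delta$ change $q_c$ variables with class index $c$, by a total of $D_c$. Form the vectors $v_c$ from $\Delta$. At most $q$ of them are nonzero, so $\|\sum_cv_c\|^2\le q\sum_c\|v_c\|^2$. By (2), (5), and Cauchy–Schwarz,

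$$\|\Delta\|_Q^2\ge\Big(1-\frac qd\Big)\sum_{c:\,q_c>0}\frac{D_c^2}{q_c}\ge\frac{d-q}{dq}\,(\mathbf 1^T\Delta)^2 .$$

Insert $\theta=dq/(d-q)$ and $\mu=1/(d-1)$ into (4). ∎

The proof needs no lower bound on the eigenvalues of the kernel matrix. Nearby inputs do create directions of small curvature. With fewer than $d$ variables, however, these directions hardly change $\mathbf 1^T\alpha$.

## 4 Solvers and Working Set Sizes

### 4.1 The Number of SMO Iterations

At fixed accuracy, a single quantity determines the SMO iteration count up to constant factors.

**Theorem 2.** *For either machine and any training set, let $N=f^*\big(Q_0/\mu^2+1/(\mu C)\big)$. Then*

$$\frac{(1-\varepsilon)N}3\le T_1(\varepsilon)\le S(\varepsilon)\le\frac{150N}\varepsilon .$$

*Proof.* After $T$ iterations with working sets of size at most $q$, at most $qT$ variables are nonzero. Hence

$$f(\alpha)\le\mu CqT. \tag{6}$$

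For $q=1$, (4) holds with $\theta=1/Q_0$. The lower bound follows from $\max\{a/2,b\}\ge(a+b)/3$.

For the upper bound, let $\alpha^*$ be optimal and let $\alpha$ be an iterate with value $f\ge0$. By (3), $\frac12\|\alpha^*\|_Q^2\le f^*$ and $\frac12\|\alpha-\alpha^*\|_Q^2\le f^*-f$. Thus $\frac12\|\alpha\|_Q^2\le4f^*-2f$. Since $\mu\|\alpha\|_1=f+\frac12\|\alpha\|_Q^2$, we get $\mu\|\alpha\|_1\le4f^*$, and likewise $\mu\|\alpha^*\|_1\le2f^*$.

Let $G$ be the largest absolute partial derivative of a violating variable. Concavity gives $f^*-f\le G\|\alpha^*-\alpha\|_1$. So the relative gap $\rho=1-f/f^*$ satisfies

$$\rho\le6G/\mu. \tag{7}$$

We distinguish three kinds of steps, in the spirit of [7].

1. An unclipped step gains $G^2/(2Q_0)$.
2. A clipped step from one bound to the other gains at least $CG/2$.
3. A clipped step from the interior may gain little, but the preceding step on the same variable was unclipped.

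Hence at least half of the first $T$ steps are of the first two kinds. By (7), each of these decreases $\rho$ by at least $\rho^2/(72N)$, and so increases $1/\rho$ by at least $1/(72N)$. After $T$ steps, $\rho\le144N/T$.

Finally, the first step shows $f^*\ge\min\{\mu^2/(2Q_0),C\mu/2\}$. Therefore $N\ge1/2$ and $\lceil144N/\varepsilon\rceil\le150N/\varepsilon$. ∎

Inequality (7) holds for the iterates of any decomposition algorithm. So Theorem 1 also covers the usual stopping rule $G\le10^{-3}$, which for LLW implies accuracy $0.006(d-1)$ whenever this number is below one.

### 4.2 Comparing the Two Machines

**Corollary 3.** *There is an absolute constant $c_0>0$ such that for every training set, every $\gamma$, all $q\le2d/3$, and all $\varepsilon\le1/2$:*

$$\begin{aligned}
\text{(a)}\quad&T_q^{\mathrm{LLW},C}(\varepsilon)\ge\frac{c_0\varepsilon}q\ S^{\mathrm{LLW},C}(\varepsilon),\\
\text{(b)}\quad&T_q^{\mathrm{LLW},C}(\varepsilon)\ge\frac{c_0\varepsilon}q\ d\ S^{\mathrm{WW},C}(\varepsilon)\qquad\text{if }C\ge1,\\
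\text{(c)}\quad&T_q^{\mathrm{LLW},C}(\varepsilon)\ge\frac{c_0\varepsilon}q\ \min\{d^2,Cd\}\ S^{\mathrm{WW},C/(d-1)}(\varepsilon).
\end{aligned}$$

*The superscripts give the machine and its regularization parameter.*

By (a), at fixed accuracy no rule for selecting pairs beats SMO on the LLW dual by more than a constant factor. In (c), the parameters are matched so that both primal objectives equal $C\ell$ at $w=0$.

*Proof.* Let $F$ be the LLW optimum. Theorem 1 and (6) give

$$T_q^{\mathrm{LLW},C}(\varepsilon)\ge\frac Fq\max\Big\{\frac{(d-1)^2}{12},\ \frac{d-1}{2C}\Big\}. \tag{8}$$

For LLW, $N\le F\big((d-1)^2+(d-1)/C\big)$. Theorem 2 now yields (a).

Take the optimal LLW scores at an example with label $y$. Let $\xi_c=[h_c+\mu]_+$ and $\Xi=\sum_{c\ne y}\xi_c$. The scores sum to zero, so $h_y\ge1-\Xi$ and
$$h_y-h_c\ge\frac d{d-1}-\Xi-\xi_c .$$
After multiplication by $(d-1)/d$, they have WW loss at most $\frac{d-1}d\sum_{c\ne y}(\Xi+\xi_c)=(d-1)\Xi$, and the norm of $w$ has not increased.

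Thus the WW optimum is at most $F$ for the parameter $C/(d-1)$, and at most $(d-1)F$ for the parameter $C$. The corresponding values of $N$ are at most $F(2+(d-1)/C)$ and $(d-1)F(2+1/C)$. Theorem 2 and (8) give (c) and (b). ∎

### 4.3 Working Sets within One Example

We now construct an LLW solver for each $q\le d-1$. Write $\alpha_n\in[0,C]^{d-1}$ for the block of variables of example $n$. The corresponding diagonal block of $Q$ is $H=I-\frac1d\mathbf 1\mathbf 1^T$. Its smallest eigenvalue is $1/d$, and its inverse $I+\mathbf 1\mathbf 1^T$ is the WW block.

> **Algorithm 1.** *Input:* working set size $q$, visit length $s$.
>
> Start at $\alpha=0$ and repeat the following *visit*:
> 1. Draw an example $n$ uniformly at random.
> 2. Perform $s$ iterations, each on an independent, uniformly drawn set of $q$ variables of example $n$.

An iteration needs one kernel row and $\mathcal O(\ell d+q\log q)$ operations (appendix A.1). An SMO iteration in [2] takes $\mathcal O(\ell d)$ operations.

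Let $\Gamma_n$ denote the gain from maximizing $f$ over the whole block $n$.

**Lemma 4.** *One iteration on a uniformly drawn set of $q$ variables of example $n$ gains at least $\Gamma_n/A$ in expectation.*

*Proof.* We average over subsets as in [13]. Let $g$ be the block gradient and $\delta$ the optimal block step, so that $\Gamma_n=g^T\delta-\frac12\|\delta\|_H^2$. Let $\delta_B$ be the restriction of $\delta$ to the random set $B$.

A variable belongs to $B$ with probability $\pi=q/(d-1)$. A pair belongs to $B$ with probability $\pi\kappa$, where $\kappa=(q-1)/(d-2)$. Using $\|\delta\|^2\le d\|\delta\|_H^2$, we find

$$\mathbb E\|\delta_B\|_H^2=\pi\Big[(1-\kappa)\Big(1-\frac1d\Big)\|\delta\|^2+\kappa\|\delta\|_H^2\Big]\le\pi(d-q)\|\delta\|_H^2 .$$

The step $\delta_B/(d-q)$ is feasible. Its expected gain is at least $\pi\Gamma_n/(d-q)=\Gamma_n/A$, and the exact step on $B$ gains no less. ∎

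**Theorem 5.** *Consider Algorithm 1 on any training set.*

*(a) Let $\lambda$ be the smallest eigenvalue of the kernel matrix. For $s=1$, after $T$ iterations,*
$$f^*-\mathbb Ef(\alpha)\le\Big(1-\frac\lambda{A\ell}\Big)^Tf^* .$$

*(b) Let $M\ge2$ be an integer. Take $s=\lceil A\ln M\rceil$, or $s=1$ if $q=d-1$. For every feasible $\alpha^\circ$, after $M\ell$ visits,*
$$f(\alpha^\circ)-\mathbb Ef(\alpha)\le\frac3M\Big(\frac12\sum_n\|\alpha_n^\circ\|_H^2+6f^*\Big).$$

*Proof.* Let $\alpha$ be the current point, $g=\nabla f(\alpha)$, and $\Gamma=\sum_n\Gamma_n$.

(a) The matrix $Q$ is a principal submatrix of the Kronecker product of the kernel matrix and the $d\times d$ centering matrix. Hence $\|\delta\|_Q^2\ge\lambda\sum_n\|\delta_n\|_H^2$ for all $\delta$. Take $\delta=\alpha^*-\alpha$. Since $\lambda\le1$, each block step $\lambda\delta_n$ is feasible, and
$$\Gamma\ge\lambda g^T\delta-\frac{\lambda^2}2\sum_n\|\delta_n\|_H^2\ge\lambda\big(f^*-f(\alpha)\big).$$
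By Lemma 4, an iteration gains at least $\Gamma/(A\ell)$ in expectation.

(b) We adapt the potential argument of [11, 10] to inexact block steps. Let $\hat\alpha_n$ be the exact maximizer for block $n$, and put
$$U=\tfrac12\sum_n\|\alpha_n^\circ-\alpha_n\|_H^2,\qquad\hat U=\tfrac12\sum_n\|\alpha_n^\circ-\hat\alpha_n\|_H^2 .$$
Inequality (3), applied within block $n$, gives
$$\Gamma_n\ge g_n^T(\alpha_n^\circ-\alpha_n)-\tfrac12\|\alpha_n^\circ-\alpha_n\|_H^2+\tfrac12\|\alpha_n^\circ-\hat\alpha_n\|_H^2 .$$
Summing over $n$ and using concavity, we obtain

$$\hat U\le U+\Gamma-\big(f(\alpha^\circ)-f(\alpha)\big). \tag{9}$$

Suppose that a visit to example $n$ produces $\alpha_n'$. By Lemma 4, the expected gain still available in that block is at most $(1-1/A)^s\,\Gamma_n\le\Gamma_n/M$. By (3), also $\mathbb E\frac12\|\alpha_n'-\hat\alpha_n\|_H^2\le\Gamma_n/M$. The inequality $\|a+b\|^2\le(1+1/M)\|a\|^2+(1+M)\|b\|^2$ then gives
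$$\mathbb E\,\tfrac12\|\alpha_n^\circ-\alpha_n'\|_H^2\le\Big(1+\frac1M\Big)\Big(\tfrac12\|\alpha_n^\circ-\hat\alpha_n\|_H^2+\Gamma_n\Big).$$
We average over $n$ and insert (9). The potential $U'$ after the visit satisfies
$$\mathbb EU'\le\Big(1+\frac1{M\ell}\Big)U+\frac{1+1/M}\ell\Big(2\Gamma-\big(f(\alpha^\circ)-f(\alpha)\big)\Big).$$
The expected gain of the visit is at least $(1-1/M)\Gamma/\ell\ge\Gamma/(2\ell)$.

Let $u_t$ and $f_t$ be the expectations of $U$ and $f$ after $t$ visits, and let $E=f(\alpha^\circ)-f_{M\ell}$. We may assume $E>0$. Since $f_t$ is nondecreasing, for all $t<M\ell$,
$$u_{t+1}\le\Big(1+\frac1{M\ell}\Big)u_t+6(f_{t+1}-f_t)-\frac E\ell .$$
When we unroll this recursion, all powers of $1+1/(M\ell)$ that occur lie in $[1,3]$. Therefore $0\le u_{M\ell}\le3(u_0+6f^*)-ME$, which is the claim. ∎

## 5 Large Sample Analysis

For large samples, $\lambda$ is typically very small, so we use Theorem 5(b). A feasible block can have $\|\alpha_n\|_H^2$ of order $C^2d$, which is the source of the factor $d$ in the general bounds. We construct a nearly optimal dual point whose blocks avoid this factor on average.

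Let the examples be i.i.d. with class probabilities $p_c(x)$. Let $b=b(x)$ be the first most probable class, and let $R^*=\mathbb E[1-p_b(x)]$ be the Bayes error.

**Theorem 6.** *Fix a distribution with $R^*>0$, and fix $\gamma$, $C$, $\varepsilon$, and $q\le d-1$. Put $M=\lceil4(C+6)/\varepsilon\rceil$. With probability tending to one as $\ell\to\infty$, the following statements hold.*

*(a) For the LLW machine,*
$$\frac{(1-\varepsilon)\,CR^*}3\ A\ell\ \le\ T_q(\varepsilon)\ \le\ (2M\ln M)\ A\ell .$$
*Within the number of iterations on the right, Algorithm 1 reaches an expected relative gap of at most $\varepsilon$. For $q=d-1$ it does so within $M\ell$ iterations.*

*(b) Suppose that at almost every input at most $r$ classes have positive probability. For the WW machine,*
$$S(\varepsilon)\le\frac{151\,(2C+1)\,rR^*}\varepsilon\ \ell .$$

For $C\ge1$ and fixed $\varepsilon$, every pair method for LLW therefore needs $\Omega(d^2/r)$ times as many iterations as SMO needs for WW.

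The proof uses the following lemma, which is proved in appendix A.2.

**Lemma 7.** *Let $Z_1,Z_2,\dots$ be i.i.d., bounded, and centered in a separable Hilbert space. There are weights $t_1,\dots,t_\ell\in[0,1]$, depending on $Z_1,\dots,Z_\ell$, such that $\min_nt_n\to1$ and $\|\sum_nt_nZ_n\|^2/\ell\to0$ in probability.*

*Proof of Theorem 6.* We first bound the LLW optimum from above. Consider the scores equal to $1$ for the class $b(x)$ and to $-\mu$ for all other classes. Their expected loss is $\frac d{d-1}R^*$, as in [8]. The Gaussian space $\mathcal H$ is dense in $L_1$ of any probability measure on the input space [15, Theorem 4.63], and the loss is Lipschitz. We approximate these scores by fixed elements of $\mathcal H$, subtract their mean over the classes, and apply the law of large numbers. This yields

$$f^*\le\frac d{d-1}CR^*\ell+o_P(\ell). \tag{10}$$

Next we define $a(x,y)\in[0,1]^d$ by $a_y=0$ and, for $c\ne y$,

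$$a_c(x,y)=\begin{cases}1&\text{if }y\ne b,\\ p_c/p_b&\text{if }y=b.\end{cases}$$

For $c=b$ we have $\mathbb E[a_c\mid x]=1-p_b$. For $c\ne b$ we get the same value, because $(1-p_b-p_c)+p_b\cdot p_c/p_b=1-p_b$. So $\mathbb E\sum_ca_c=dR^*$, and the centered vector $\bar a=a-\frac1d(\sum_ca_c)\mathbf 1$ has conditional mean zero.

The $H$-norm of the block $(a_c)_{c\ne y}$ equals $\|\bar a\|$. If $y\ne b$, then $\|\bar a\|^2=1-1/d$. If $y=b$, then $\|\bar a\|^2\le\sum_{c\ne b}p_c^2/p_b^2\le(1-p_b)/p_b$. Consequently,

$$\mathbb E\|\bar a\|^2\le2R^*, \tag{11}$$

whatever the number of classes.

Apply Lemma 7 to $Z_n=\big(\bar a_c(x_n,y_n)\,\phi(x_n)\big)_{c=1}^d\in\mathcal H^d$, and set $\alpha_{n,c}^\circ=Ct_na_c(x_n,y_n)$. This point is feasible, and $w(\alpha^\circ)=-C\sum_nt_nZ_n$. The quadratic term of $f(\alpha^\circ)$ is thus $o_P(\ell)$. By the law of large numbers, the linear term is $\frac d{d-1}CR^*\ell+o_P(\ell)$. Together with (10) and (11), we obtain

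$$f^*=(1+o_P(1))\frac d{d-1}CR^*\ell,\qquad f(\alpha^\circ)=(1-o_P(1))f^*,\qquad\frac12\sum_n\|\alpha_n^\circ\|_H^2\le(C+o_P(1))f^* .$$

Theorem 1 now gives $T_q(\varepsilon)\ge(\frac12-o_P(1))(1-\varepsilon)CR^*A\ell$, which proves the lower bound in (a).

By Theorem 5(b), conditionally on the sample, the expected relative gap after $M\ell$ visits is at most
$$\frac{3(C+6)}M+o_P(1)\le\frac{3\varepsilon}4+o_P(1).$$
Once this is at most $\varepsilon$, some sequence of working sets attains accuracy $\varepsilon$. A visit takes $\lceil A\ln M\rceil\le2A\ln M$ iterations, or one iteration if $q=d-1$. This proves the rest of (a).

For (b), give score $2$ to $b(x)$, score $1$ to the other classes of positive probability, and score $0$ to the rest. Almost surely, the WW loss is zero if $y=b$ and at most $r$ otherwise. The argument for (10) gives $f^*\le CrR^*\ell+o_P(\ell)$. Now apply Theorem 2 with $N=f^*(2+1/C)$. ∎

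## 6 Examples and Reported Results

### 6.1 Limits of the Theorems

**The threshold $q=d$ is exact.** Take two identical inputs with labels $1$ and $2$. For LLW, set the $d$ variables $\alpha_{1,2},\dots,\alpha_{1,d},\alpha_{2,1}$ to $C$. Then $w=0$ and $f=Cd/(d-1)$. The primal scores $(1,-\mu,\dots,-\mu)$ show that $f^*\le Cd/(d-1)+1$. Hence $T_d(\varepsilon)=1$ for $C\ge1/\varepsilon$. By Theorem 1, $T_{d-1}(\varepsilon)$ grows at least linearly in $C$.

**For WW, pairs can give an unbounded speed-up.** On the same data, $\alpha_{1,2}=\alpha_{2,1}=C$ gives the WW value $2C$. The scores $(1,1,0,\dots,0)$ show that $f^*\le2C+1$. Thus $T_2(\varepsilon)=1$ for $C\ge1/\varepsilon$, whereas $T_1(\varepsilon)=\Omega(C)$ by Theorem 2. So Corollary 3(a) has no counterpart for WW.

**The bound $M\ell$ does not hold for all training sets.** The next example uses the fact, discussed in [3], that linear LLW scores can have positive loss on linearly separable data.

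**Proposition 8.** *Fix $d\ge3$ and $\varepsilon$. There is a training set of size $\ell=d(d-1)$ with the following property. For $\gamma=C^{-3/4}$ and $C\to\infty$, every LLW decomposition algorithm whose working sets each lie within one example needs at least $\frac14(1-\varepsilon-o(1))(d-1)C\ell$ iterations to reach accuracy $\varepsilon$.*

*Proof.* For each ordered pair $y\ne c$, take the input $x_{y,c}=(d-1)\mathbf e_y+\mathbf e_c\in\mathbb R^d$ with label $y$. Call the variable of this example with class index $c$ *special*. Let $\sigma(\alpha)$ be the sum of the special variables.

Set all special variables to $C$ and the others to zero. Then $v_c=C\sum_{y\ne c}\phi(x_{y,c})$. The number of terms and the sum $\sum_{y\ne c}x_{y,c}=(d-1)\mathbf 1$ do not depend on $c$. Expanding $k=1-\gamma\|x-x'\|^2+\mathcal O(\gamma^2)$ therefore gives $\|v_c-v_e\|^2=\mathcal O(\gamma^2C^2)=o(C)$. Hence $f^*\ge\mu C\ell-o(C)$.

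All inputs have the same Euclidean norm. For a unit vector $u$, the function $\langle u,x\rangle\exp(-\gamma\|x\|^2)$ has squared norm $1/(2\gamma)$ in $\mathcal H$. So there is $w^\circ$ with $\sum_ew_e^\circ=0$ and $\|w^\circ\|^2=\mathcal O(1/\gamma)=o(C)$ whose scores on the training inputs are
$$h_e^\circ(x)=\mu\,\langle\mathbf e_e-\mathbf 1/d,\ x\rangle .$$
At $x_{y,c}$ this is $0$ for $e=c$ and $-\mu$ for $e\notin\{y,c\}$. From $-\frac12\|w\|^2\le\frac12\|w^\circ\|^2-\langle w,w^\circ\rangle$ we get, for every feasible $\alpha$,
$$f(\alpha)\le\tfrac12\|w^\circ\|^2+\sum_{n,e}\alpha_{n,e}\big(h_e^\circ(x_n)+\mu\big)=o(C)+\mu\,\sigma(\alpha).$$

The diagonal entries of $H^{-1}$ equal $2$, so a step $\Delta$ within one example satisfies $\sigma(\Delta)^2\le2\|\Delta\|_Q^2$. As in the derivation of (4), $\sigma(\alpha)\le2\sqrt{Tf(\alpha)}$ after $T$ iterations. For $f(\alpha)\ge(1-\varepsilon)f^*$ this gives $T\ge(1-o(1))f(\alpha)/(4\mu^2)$, and the claim follows. ∎

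### 6.2 The Reported Iteration Counts

The counts in [2, Table 3] agree qualitatively with these results. S2DO reduced the number of LLW iterations by a factor of at most 12.5, while for WW the factor reached 264. The S2DO counts of the two machines were closest on Abalone. This is the only benchmark on which the selected LLW parameter, $C=2^{-6}$, was below one, and the factor in Corollary 3(c) is small for such $C$. This comparison is only suggestive, because the hyperparameters differed between the machines and our constants are too coarse to predict the observed ratios.

## 7 Discussion and Conclusions

Dropping the bias terms makes small working sets feasible for the LLW machine, but the threshold of $d$ variables reappears as a limit on speed. For Gaussian kernels, every training set obeys the lower bound of Theorem 1 below this threshold, and the first example of section 6.1 shows that no such bound holds at $q=d$. For large samples from a noisy distribution, the optimal iteration count at fixed accuracy is of order $\ell(d-1)(d-q)/q$ for all $q<d$.

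The recommendation of [2] to use pairs thus has different consequences for the two machines. For WW, pairs can save an unbounded factor. For LLW at fixed accuracy, they save at most a constant factor. In the setting of Theorem 6, whole-example working sets save a factor of order $d^2$ at essentially the same cost per iteration.

Our upper bounds concern the dual objective. They do not bound the primal objective or the time needed to meet a gradient-based stopping rule, and the sample size required in Theorem 6 depends on the distribution. The lower bound does not cover warm starts, over-relaxation, or momentum. The optimal iteration count for $q\ge d$ remains open.

## A Subproblem Solution and Reweighting

### A.1 Parameter Update

Let $B$ consist of $q<d$ variables of example $n$, with partial derivatives $g_c$. The optimality conditions for the step $\Delta$ read

$$\Delta_c=\min\big\{C-\alpha_{n,c},\ \max\{-\alpha_{n,c},\ g_c+D/d\}\big\},\qquad D=\sum_{c\in B}\Delta_c .$$

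The function $D-\sum_{c\in B}\Delta_c(D)$ is piecewise linear, has at most $2q$ breakpoints, and has slope at least $1-q/d>0$. Its zero is found by sorting the breakpoints. The partial derivative with index $(m,e)$ then decreases by $k(x_n,x_m)(\Delta_e-D/d)$, where $\Delta_e=0$ outside $B$. This update takes $\mathcal O(\ell d)$ operations for every $q$.

### A.2 Proof of Lemma 7

We use a regularized form of Euclidean likelihood weights [12]. Let
$$z=\frac1\ell\sum_nZ_n,\qquad\hat V=\frac1\ell\sum_nZ_n\otimes Z_n,\qquad V=\mathbb E\hat V,\qquad\tau=\ell^{-1/4}.$$
Second moment bounds give $\|z\|=\mathcal O_P(\ell^{-1/2})$ and, in Hilbert–Schmidt norm, $\|\hat V-V\|=\mathcal O_P(\ell^{-1/2})$.

Put $t_n'=1-\langle(\hat V+\tau)^{-1}z,Z_n\rangle$. Since the $Z_n$ are bounded, $\max_n|t_n'-1|=\mathcal O_P(\ell^{-1/4})$. Moreover,

$$\frac1\ell\sum_nt_n'Z_n=\tau(\hat V+\tau)^{-1}z=\tau(V+\tau)^{-1}z+\tau(\hat V+\tau)^{-1}(V-\hat V)(V+\tau)^{-1}z .$$

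The last term has norm at most $\|V-\hat V\|\,\|z\|/\tau=\mathcal O_P(\ell^{-3/4})$. The eigenvalues $\nu_j$ of $V$ are summable, so dominated convergence gives

$$\ell\,\mathbb E\|\tau(V+\tau)^{-1}z\|^2=\sum_j\frac{\nu_j\tau^2}{(\nu_j+\tau)^2}\to0 .$$

Hence $\|\sum_nt_n'Z_n\|=o_P(\sqrt\ell)$. With probability tending to one all $t_n'$ are positive, and we take $t_n=t_n'/\max_mt_m'$. Otherwise we take $t_n=1$. ∎
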